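\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fan}{\mathcal{F}}
\newcommand{\sbf}{\mathbf{s}}

\title{The Angular Receptive Field of Init-Net:\\ Bounds for Fan-Beam Reconstruction of Disc Phantoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iLAMA-Net of Ding, Zhang, Wang, Ye and Chen starts with Init-Net, a convolutional network that predicts skipped fan-beam views from nearby measured ones. We ask how many consecutive, equally spaced views any such predictor must read to be exact on all images made of $N$ discs, given noise-free data and a continuous detector. For every angular step, we construct two images of $w^{O(\sqrt w)}$ discs that agree in $w$ consecutive views. For scans with an even number $V$ of views, this forces a receptive field of $\Omega((\log N/\log\log N)^2)$ views. The exponent $2$ is optimal: $O(\log^2N)$ consecutive views determine the image if $V\ge N^{1+\epsilon}$, or if the step is a fixed irrational multiple of $\pi$. We also prove that if $V$ is a power of a fixed odd prime, the $V$ views of a full turn determine every image of up to $2^{(\log V)^{2-o(1)}}$ discs. By comparison, $V$ equally spaced parallel-beam views already fail for $V$ discs. Our positive results concern uniqueness, not stability.
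\end{abstract}

\section{Introduction}

Many learned methods for sparse-view computed tomography fill in the missing part of the sinogram before they reconstruct an image. The filling is usually done by a convolutional network, so each predicted view depends on a limited number of neighboring views. This restricts what can be predicted, regardless of the width of the network or the amount of training data.

Ding et al.~\cite{lama} prove that accumulation points of a specified subsequence of their algorithm LAMA are Clarke stationary. Since their model is nonconvex, they add an initialization network, Init-Net, and report that it improves their fan-beam reconstructions. Init-Net learns one local map that advances all views by a fixed angle, and it applies this map repeatedly. The design relies on equally spaced sources and on locality in the view angle. We study how far any design with these two features can go.

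Our test images are sums of $N$ discs with arbitrary centers, radii and densities, and the data are exact. We obtain the following results.
(i) For every angular step, $w$ consecutive views fail to distinguish two images of $w^{O(\sqrt w)}$ disjoint discs (Theorem~\ref{thm:example}). For a scan with an even number of views, a predictor limited to $w$ views has relative error at least $1/\sqrt2$ in a predicted view of one such image.
(ii) The exponent of $w$ in $\sqrt w$ is optimal. The same views determine $2^{\Omega(\sqrt w)}$ discs when the step is a fixed irrational multiple of $\pi$, or equals $2\pi/V$ with $V$ sufficiently large (Theorem~\ref{thm:window}).
(iii) When $V$ is a power of a fixed odd prime, a full turn of $V$ views determines superpolynomially many discs (Theorem~\ref{thm:closed}). Thus $N^{o(1)}$ equally spaced fan-beam views can do what requires more than $N$ equally spaced parallel-beam views.

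Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} sets up the model. The three theorems are proved in Section~\ref{sec:analysis} and applied to the networks in Section~\ref{sec:nets}. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Reconstruction from finitely many views}

Finitely many fan-beam views do not determine a general function \cite{hssw}, so the class of images must be restricted. For parallel beams, any $N+1$ directions determine an $N$-point set \cite{renyi}. This is sharp for equally spaced directions: the two sets of alternate vertices of a regular $2V$-gon agree in $V$ such views. The example persists when the points are replaced by equal discs.

For any $w$ directions, alternate vertices of a projected cube give an ambiguous pair with $2^{w-1}$ points each. Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} lowered the base of this exponential and proved that generic directions determine $2^{\Omega(w/\log w)}$ points. Theirs is the closest earlier work. Alpers and Larman \cite{al} found ambiguous lattice sets of polynomial size for specially chosen directions, and a quadratic lower bound for planar lattice sets appears in \cite{quad}. Bianchi and Longinetti \cite{bl} treated bodies with spherical holes. Dulio, Gardner and Peri \cite{dgp} studied X-rays of finite sets from point sources.

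In our problem the sources are prescribed, and they satisfy many algebraic relations. The classical arguments that apply to arbitrary sources only place the required number of views between the orders $\log N$ and $N$.

\subsection{Origins of the techniques}

Representing discs by points of $\R^3$ is classical, as in proofs of Monge's theorem on three circles. The pigeonhole step in Lemma~\ref{lem:amplify} follows \cite{al}, and the passage to a linear system in Lemma~\ref{lem:linked} is in the spirit of \cite{mps}. Multiplication by a transcendental number is treated as a shift in the study of sums of dilates \cite{kl,cl}. Lemma~\ref{lem:light} is a form of the heavy--light decomposition \cite{st}. Splitting entropy across scales is a standard tool for projections of measures \cite{hs}.

\section{Background}\label{sec:background}

\subsection{Fan-Beam Views of Disc Phantoms}

All logarithms have base $2$. We identify $\R^2$ with $\C$ and place the sources on the unit circle. The view of an image $f$ from a source $\sigma$ is the function
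\[
\Fan_\sigma f(\phi)=\int_0^\infty f(\sigma+te^{i\phi})\,dt .
\]
An \emph{$N$-disc phantom} is a sum $f=\sum_i c_i\mathbf 1_{B(o_i,r_i)}$ of at most $N$ terms, where the densities $c_i$ are real and the closed discs $B(o_i,r_i)$ lie in the open unit disc. The discs may overlap.

\begin{definition}
Let $|\zeta|=1$ and $w\ge2$, and suppose that $1,\zeta,\dots,\zeta^{w-1}$ are distinct. We say that $(\zeta,w)$ \emph{determines $N$ discs} if any two $N$-disc phantoms with the same views from these $w$ sources are equal.
\end{definition}

These assumptions on $(\zeta,w)$ are in force throughout.

\subsection{Initialization Network}

In \cite{lama}, a full scan has $pV$ equally spaced views, of which every $p$-th is measured ($p\ge2$). We take the sources to cover one full turn. Let $\sbf_i$ be the list of views from the angles $2\pi(jp+i)/(pV)$, $0\le j<V$. The measured data are $\sbf_0$. Init-Net trains a map $\Psi$ to send $\sbf_{i}$ to $\sbf_{i+1}$ and completes the sinogram by iterating $\Psi$.

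\begin{definition}
A map $\Psi$ has \emph{window} $w\le V$ if each output view depends only on $w$ cyclically consecutive input views. Let $W(N,V)$ be the least window of a map that sends $\sbf_0$ to $\sbf_1$ for every $N$-disc phantom, with $W(N,V)=\infty$ if there is no such map.
\end{definition}

The map may be nonlinear and may use the entire detector. A stack of $D$ convolutions of extent $\kappa$ along the view axis has window at most $D(\kappa-1)+1$. Thus a lower bound on $W$ is a lower bound on depth.

\section{Uniqueness Analysis}\label{sec:analysis}

\subsection{Lifting to Three Dimensions}

We represent $B(o,r)$ by the point $(o,1)/r\in\R^3$, and a phantom by the signed measure $\mu_f=\sum_i c_ir_i\,\delta_{(o_i,1)/r_i}$. For a source $\sigma$, put
\[
v_\sigma=(\sigma,1)\in\R^3,\qquad \pi_\sigma(a,h)=a-h\sigma\quad(a\in\R^2,\ h\in\R).
\]
The kernel of $\pi_\sigma$ is $\R v_\sigma$. In the basis $e_0=\frac12(1,i,0)$, $e_1=(0,0,1)$, $e_2=\frac12(1,-i,0)$ of $\C^3$, we have
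\begin{equation}\label{eq:conic}
\sigma v_\sigma=e_0+\sigma e_1+\sigma^2e_2 .
\end{equation}

\begin{lemma}\label{lem:lift}
Two phantoms $f,g$ have the same view from $\sigma$ if and only if $\mu_f$ and $\mu_g$ have the same image under $\pi_\sigma$.
\end{lemma}

\begin{proof}
Let $k_y(\phi)$ be the length of the chord that the ray from $0$ at angle $\phi$ cuts from $B(y,1)$. By scaling, $\Fan_\sigma\mathbf 1_{B(o,r)}=r\,k_y$ with $y=(o-\sigma)/r=\pi_\sigma((o,1)/r)$. It suffices to show that the functions $k_y$ arising here are linearly independent.

Each $k_y$ is supported on an interval $[\alpha,\beta]$ that determines $y$. All these intervals lie in the open interval of inward directions at $\sigma$, which has length $\pi$. On its support,
\[
k_y(\phi)=2|y|\sqrt{\sin(\phi-\alpha)\sin(\beta-\phi)} .
\]
In a linear relation with nonzero coefficients, consider the terms with the smallest $\alpha$. Let $\beta_1<\beta_2<\cdots$ be their right endpoints. Just to the right of $\alpha$, we get $\sum_i c_i'\sqrt{\sin(\beta_i-\phi)}=0$ with all $c_i'\neq0$. By analyticity, this identity holds on $(\alpha,\beta_1)$. As $\phi\to\beta_1$, only the first term has an unbounded derivative, which is a contradiction.
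\end{proof}

\begin{definition}
Let $K$ be a field and $t\in K$. A finite nonempty set $X\subset K^3$ is \emph{$(t,w)$-linked} if, for each $P\in X$ and each $0\le j<w$, there is a \emph{partner} $P'\in X\setminus\{P\}$ with $P-P'\in K\cdot(1,t^j,t^{2j})$.
\end{definition}

\begin{lemma}\label{lem:linked}
Suppose that $(\zeta,w)$ does not determine $N$ discs. Then there is a $(\zeta,w)$-linked set of $M$ points in $\Q(\zeta)^3$, where
\[
w^2-w+2\le M\le 2N .
\]
If $\zeta$ is transcendental or has degree at least $4Nw$ over $\Q$, there is also a $(t,w)$-linked set of $M$ points in $\Q(t)^3$, where $t$ is an indeterminate.
\end{lemma}

\begin{proof}
Let $f\ne g$ have the same views, and let $X\subset\R^3$ be the support of $\mu_f-\mu_g$. It has $M\le2N$ points and is nonempty. By Lemma~\ref{lem:lift}, no line parallel to $v_{\zeta^j}$ contains exactly one of them.

Any three of the vectors $v_{\zeta^j}$ are independent, so their orthogonal planes cut $\R^3$ into $w^2-w+2$ open cones. For $P\in X$, consider the linear functionals whose unique maximizer on $X$ is $P$. They form a convex set that misses all the planes, and hence lies in one cone. Every cone contains a functional with a unique maximizer. Therefore $M\ge w^2-w+2$.

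By \eqref{eq:conic}, the coordinates $(x,y,z)$ in the basis $e_0,e_1,e_2$ turn $X$ into a $(\zeta,w)$-linked subset of $\C^3$. Fix a partner $P'$ for each pair $(P,j)$, and consider the system
\[
y_P-y_{P'}=t^j(x_P-x_{P'}),\qquad z_P-z_{P'}=t^j(y_P-y_{P'})
\]
in $3M$ unknowns. At $t=\zeta$ it has a solution with distinct points. Hence appending the three equations that identify any two given points raises the rank. Ranks are the same over $\C$ and over $\Q(\zeta)$, and a vector space over an infinite field is not a finite union of proper subspaces. So there is a solution over $\Q(\zeta)$ with distinct points.

Every minor of the system, with or without the appended equations, is an integer polynomial in $t$ of degree at most $2M(w-1)<4Nw$. Under the last hypothesis, it vanishes at $\zeta$ only if it vanishes identically. The ranks over $\Q(t)$ are then the same, and the same argument applies.
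\end{proof}

In particular, every $(\zeta,w)$ determines $w(w-1)/2$ discs.

\subsection{Construction of Indistinguishable Phantoms}

For a finitely supported random vector $Z\in\R^3$, define
\[
\gamma_j(Z)=\sum_{\ell}\max_{P\in\ell}\Pr(Z=P),
\]
where $\ell$ runs over the lines parallel to $v_{\zeta^j}$. This is the best probability of guessing $Z$ from $\pi_{\zeta^j}Z$. Fix a finite set $\Sigma$ of further sources, none of which lies in $\Q(\zeta)$.

\begin{lemma}\label{lem:base}
There is a random vector $Z\in\R^3$, supported on a set $B$ with $\log|B|=O(\sqrt w\log w)$, such that $\gamma_j(Z)\le w^{-c}$ for $0\le j<w$ and $\pi_\sigma$ is injective on $B$ for every $\sigma\in\Sigma$. Both $c>0$ and the implied constant are absolute.
\end{lemma}

\begin{proof}
Put $m=\min\{w,\lceil\sqrt w\log w\rceil\}$ and $k=1+\lfloor\log_3(m/2)\rfloor$, so that $k=\Theta(\log w)$. We divide the sources into blocks of length $m$. Each block receives $k$ random terms, and all blocks share $m$ random bits.

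For $0\le a<m$, $0\le b<\lceil w/m\rceil$ and $1\le i\le k$, take independent uniform variables $\varepsilon_a\in\{0,1\}$, $\tau_{bi}\in\{1,2\}$ and $n_{bi}\in\{0,\dots,3m-1\}$. Set
\[
\widetilde Z=\sum_a\varepsilon_a\zeta^ae_0+\sum_{b,i}(-1)^{\tau_{bi}}\,\zeta^{\tau_{bi}bm+n_{bi}}\,e_{\tau_{bi}}\in\C^3 .
\]
The sample space has $2^m(6m)^{k\lceil w/m\rceil}=2^{O(\sqrt w\log w)}$ elements.

Fix $j=bm+r$ with $0\le r<m$, and put $a_i=n_{bi}-\tau_{bi}r$. Going through $i=1,\dots,k$ in order, call $i$ \emph{admissible} if $0\le a_i<m$ and $\zeta^{a_i}$ is not a $\{0,\pm1\}$-combination of the numbers $\zeta^{a_{i'}}$ with $i'<i$ admissible. The second condition excludes at most $3^{k-1}\le m/2$ values of $a_i$. Call $i$ \emph{active} if it is admissible and $\tau_{bi}=1+\varepsilon_{a_i}$.

Each value of $(a_i,\tau_{bi})$ with $0\le a_i<m$ has probability $1/(6m)$. Given all the bits and all earlier terms, $i$ is therefore active with probability at least $1/12$. The number $\nu$ of active indices thus satisfies
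\begin{equation}\label{eq:active}
\mathbb E\,2^{-\nu}\le(23/24)^k\le w^{-c}.
\end{equation}

For an active $i$, switch $(\varepsilon_{a_i},\tau_{bi})$ between $(0,1)$ and $(1,2)$, and adjust $n_{bi}$ so that $a_i$ stays fixed. This changes $\widetilde Z$ by
\[
\pm\zeta^{a_i}(e_0+\zeta^je_1+\zeta^{2j}e_2)=\pm\zeta^{a_i+j}v_{\zeta^j}.
\]
The admissible indices have distinct $a_i$, so the switches commute and preserve the set of active indices. They split the sample space into orbits of size $2^\nu$. On each orbit, the values of $\widetilde Z$ differ by complex multiples of $v_{\zeta^j}$, and they are distinct by admissibility.

Let $\Delta\ne0$ be a difference of two values of $\widetilde Z$. Its coordinates in the basis $e_0,e_1,e_2$ lie in $\Q(\zeta)$, so \eqref{eq:conic} gives $\Delta\notin\C v_\sigma$ for $\sigma\in\Sigma$. Choose $\alpha\in\C$ outside finitely many real lines so that, for all such $\Delta$ and $\sigma$, the vector $\operatorname{Re}(\alpha\Delta)$ is nonzero and lies outside $\R v_\sigma$. Put $Z=\operatorname{Re}(\alpha\widetilde Z)$. Each $\pi_\sigma$ is then injective on the support of $Z$.

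For each $j$, every orbit is mapped by $Z$ injectively into one line parallel to $v_{\zeta^j}$. If one point is selected on every such line, at most one element of each orbit is mapped to a selected point. Hence $\gamma_j(Z)\le\mathbb E\,2^{-\nu}$, and \eqref{eq:active} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:amplify}
There are disjoint nonempty sets $X^+,X^-\subset\R^3$ of total size $w^{O(\sqrt w)}$ whose counting measures have the same image under $\pi_{\zeta^j}$ for all $0\le j<w$. Moreover, $\pi_\sigma$ is injective on $X^+\cup X^-$ for every $\sigma\in\Sigma$.
\end{lemma}

\begin{proof}
Put $F=8w\log w$. With $c$ from Lemma~\ref{lem:base}, choose an integer $d$, independent of $w$, such that $w^{-cd}\le1/F$. Let $Y=\sum_{i=1}^dt_iZ_i$, where the $Z_i$ are independent copies of $Z$. For generic real $t_i$, both $Y$ and each $\pi_\sigma Y$ with $\sigma\in\Sigma$ determine $(Z_1,\dots,Z_d)$. A fiber of $\pi_{\zeta^j}$ in the support of $Y$ corresponds to a union of products of fibers in $B$. Hence $\gamma_j(Y)\le\gamma_j(Z)^d\le1/F$.

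The level sets $A_t=\{P:\Pr(Y=P)>t\}$ satisfy
\[
\int_0^\infty|A_t|\,dt=1,\qquad\int_0^\infty|\pi_{\zeta^j}A_t|\,dt=\gamma_j(Y).
\]
So some nonempty level set $A$ has $R:=\sum_j|\pi_{\zeta^j}A|\le w|A|/F$.

The projections of a subset of $A$ are specified by the number of its points on each of $R$ lines. These lines contain $n_1,\dots,n_R$ points of $A$, where $\sum n_i=w|A|$. The number of possibilities is at most
\[
\prod_i(1+n_i)\le\Bigl(1+\frac{w|A|}R\Bigr)^R\le(1+F)^{w|A|/F}<2^{|A|},
\]
since $w\log(1+F)<F$. Thus two different subsets have the same projections, and in particular the same size. Removing their intersection gives $X^+$ and $X^-$. Finally, $|A|\le|B|^d=w^{O(\sqrt w)}$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:example}
There is an absolute constant $C$ with the following property. Let $(\zeta,w)$ and $\Sigma$ be as above, let $G$ be a nonempty open subset of the unit disc, and let $0<\epsilon<1$. Then there are nonzero phantoms $f^+$ and $f^-$ such that
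\begin{enumerate}
\item[(a)] together they consist of at most $w^{C\sqrt w}$ pairwise disjoint discs in $G$, with densities in $[1-\epsilon,1+\epsilon]$;
\item[(b)] $\Fan_{\zeta^j}f^+=\Fan_{\zeta^j}f^-$ for $0\le j<w$;
\item[(c)] $\Fan_\sigma f^+$ and $\Fan_\sigma f^-$ have disjoint supports for every $\sigma\in\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may enlarge $\Sigma$ so that it is nonempty. Take $X^\pm$ from Lemma~\ref{lem:amplify}, and let $X=X^+\cup X^-$. Choose $o\in G$ outside finitely many lines so that, for each $\sigma\in\Sigma$, the points $\pi_\sigma P$ with $P\in X$ have distinct components orthogonal to $o-\sigma$. Dilate $X$ until these components differ pairwise by more than $2$.

For large $T$, let $B_P$ be the disc represented by $P+T(o,1)$, and let $r_P$ be its radius. Put
\[
f^\pm=\sum_{P\in X^\pm}(Tr_P)^{-1}\mathbf 1_{B_P}.
\]
Lemma~\ref{lem:lift} gives (b). As $T\to\infty$, the discs shrink to $o$ and the densities tend to $1$.

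The rays from $\sigma\in\Sigma$ that meet $B_P$ have the same directions as the rays from $0$ that meet the unit disc centered at $\pi_\sigma P+T(o-\sigma)$. Measure their slopes relative to $o-\sigma$ and multiply by $T|o-\sigma|$. The resulting interval converges to the interval of length $2$ centered at the orthogonal component of $\pi_\sigma P$. For large $T$, the discs therefore cast pairwise disjoint shadows. This proves (c) and the disjointness in (a).
\end{proof}

\subsection{Optimality of the Exponent}

The next lemma assigns each distance in a finite space to one of its two endpoints, in such a way that every point receives few scales.

\begin{lemma}\label{lem:light}
Let $d$ be a pseudometric on a set of $M$ points, and let $\lambda>1$. Put $b=1$ if $d$ satisfies the ultrametric inequality, and $b=\lceil\log_\lambda(2\lambda+1)\rceil$ otherwise. There are sets $S(P)\subset\Z$ with $|S(P)|\le b\log M$ such that, for all $h\in\Z$,
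\[
\lambda^h\le d(P,P')<\lambda^{h+1}\quad\Longrightarrow\quad h\in S(P)\cup S(P').
\]
\end{lemma}

\begin{proof}
Put $\rho=1$ in the ultrametric case and $\rho=1/2$ otherwise. Let $n_h(P)$ count the points at distance less than $\rho\lambda^h$ from $P$, and let $S(P)=\{h:n_{h+b}(P)\ge2n_h(P)\}$. Since $n_h(P)$ is nondecreasing in $h$ and lies between $1$ and $M$, each residue class modulo $b$ contains at most $\log M$ elements of $S(P)$.

Suppose that $\lambda^h\le d(P,P')<\lambda^{h+1}$. The open balls of radius $\rho\lambda^h$ about $P$ and $P'$ are disjoint, and both lie in the open ball of radius $\rho\lambda^{h+b}$ about either point. So $h$ belongs to the set of the point whose ball has fewer elements.
\end{proof}

\begin{theorem}\label{thm:window}
The pair $(\zeta,w)$ determines $N$ discs in each of the following cases:
\begin{enumerate}
\item[(a)] $w>6\log^2(2N)$, and $\zeta$ is transcendental or has degree at least $4Nw$;
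\item[(b)] $\zeta$ is not a root of unity and $w>C_\zeta\log^2(2N)$, where $C_\zeta$ depends only on $\zeta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose not. We claim that there is a $(t,w)$-linked set $X$ of $M\le2N$ points over a field with an absolute value for which $\lambda:=|t|>1$. In case (a), apply Lemma~\ref{lem:linked} and use the ultrametric absolute value $2^{\deg}$ on $\Q(t)$. In case (b), we may assume that $\zeta$ is algebraic, and we take $t=\zeta$. If $\zeta$ is not an algebraic integer, some non-archimedean absolute value of $\zeta$ exceeds $1$. If it is, some conjugate has modulus greater than $1$. Indeed, by Kronecker's theorem, a nonzero algebraic integer whose conjugates all lie in the closed unit disc is a root of unity.

Apply Lemma~\ref{lem:light} to the pseudometrics given by the three coordinates, obtaining sets $S_0(P)$, $S_1(P)$ and $S_2(P)$. Say that $j$ is \emph{marked} at $P$ if
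\[
j\in S_1(P)-S_0(P),\quad\text{or}\quad j\in S_2(P)-S_1(P),\quad\text{or}\quad 2j\in S_2(P)-S_0(P).
\]
At most $3b^2\log^2M$ indices are marked at any point.

Let $P\neq P'$ lie on a line with direction $(1,t^j,t^{2j})$. Their three coordinate distances have scales $h$, $h+j$ and $h+2j$ for some $h$. Each scale is assigned to $P$ or to $P'$. One of the two points receives at least two scales, and $j$ is marked there.

Thus each such line contains at most one point of $X$ at which $j$ is unmarked. If the line meets $X$, it contains at least two points of $X$. So $j$ is marked at half of the points or more. Summing over $j$ gives
\[
w\le6b^2\log^2M .
\]
Since $b=1$ in case (a), and $b$ depends only on $\zeta$ in case (b), this is a contradiction.
\end{proof}

\subsection{Sparse Scans over a Full Turn}

A root of unity has absolute value $1$ at every place. For this reason, Theorem~\ref{thm:window} covers the step $2\pi/V$ only when $V$ exceeds $N$. To go below that range, we use the $q$-adic distances between the sources.

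In this subsection, $q$ is an odd prime and constants may depend on $q$. We write $H$ for Shannon entropy and $I$ for mutual information. Two more lemmas are needed.

\begin{lemma}\label{lem:pairs}
A finite nonempty set $S\subset\Z$ contains at most $2|S|\log|S|$ pairs whose difference lies in $\{q^l:l\ge0\}$. The same holds for $\{2q^l:l\ge0\}$.
\end{lemma}

\begin{proof}
Such a pair has $q$-adic distance $q^{-l}$. Lemma~\ref{lem:light} assigns this scale to one of its endpoints. Each point receives at most $\log|S|$ scales, and it belongs to at most two pairs at each scale.
\end{proof}

\begin{lemma}\label{lem:local}
Let $(\xi,\eta)$ be a random element of $\F_q^d\times\F_q$, where $d\le2$. Let $\eta_a$, $a\in\F_q$, be functions of $(\xi,\eta)$ that together determine $\xi$. For arbitrary fixed values $\xi_a^*$ and $\eta_a^*$, put
\[
E=\sum_{a}\bigl[I(\xi;\eta_a)+\Pr(\xi\ne\xi_a^*,\ \eta_a\ne\eta_a^*)\bigr].
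\]
Then $H(\xi)\le C\log(1/\delta)\,E+\delta H(\xi,\eta)$ for all $0<\delta\le1/2$.
\end{lemma}

\begin{proof}
Let $(\xi^\circ,\eta^\circ)$ be a most likely outcome, and let $1-\epsilon$ be its probability. Then $1-\epsilon\ge q^{-3}$ and $\epsilon\le H(\xi,\eta)$. Fix a value $\xi'\ne\xi^\circ$ of probability $m>0$. We will use that $I(\xi;\eta_a)$ is the average relative entropy of the law of $\eta_a$ given $\xi$ with respect to the law of $\eta_a$.

We first show that $m\le CE$. Put $t=q^3E/m$. Both $\xi'$ and $\xi^\circ$ have probability at least $m/q^3$. By Pinsker's inequality, the two corresponding conditional laws of $\eta_a$ are within $2\sqrt t$ of each other in total variation. One of $\xi',\xi^\circ$ differs from $\xi_a^*$, and given that value, the event $\eta_a\ne\eta_a^*$ has probability at most $t$. Hence this event has probability at most $t+2\sqrt t$ given either value. If $t+2\sqrt t<1/q$, both values are compatible with $\eta_a=\eta_a^*$ for all $a$. This is impossible because the $\eta_a$ determine $\xi$. So $t$ is bounded below, and $m\le CE$.

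Next, let $\eta_a^\circ$ be the value of $\eta_a$ at $(\xi^\circ,\eta^\circ)$. For some $a$ we have $\Pr(\eta_a\ne\eta_a^\circ\mid\xi=\xi')\ge1/q$, whereas $\Pr(\eta_a\ne\eta_a^\circ)\le\epsilon$. The data processing inequality gives $E\ge m(q^{-1}\log(1/\epsilon)-1)$. With $\delta'=\delta/q^2$, and using $\log s\le s$, we obtain
\[
m\log\frac1m=m\log\frac1\epsilon+m\log\frac1{\delta'}+m\log\frac{\delta'\epsilon}m
\le q(E+m)+m\log\frac1{\delta'}+\delta'\epsilon .
\]
Sum over the fewer than $q^2$ values $\xi'$, and use $m\le CE$. The remaining term of $H(\xi)$, which comes from $\xi^\circ$, is at most $2\Pr(\xi\ne\xi^\circ)=O(E)$.
\end{proof}

\begin{theorem}\label{thm:closed}
For each odd prime $q$ there is a constant $c_q>0$ with the following property. If $\zeta$ has order $q^n$ and $2\le k\le n$, then $(\zeta,q^k)$ determines $N$ discs whenever
\[
\log(2N)\le c_q\,\frac{k^2}{\log^4k}.
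\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linked}, it suffices to show that every $(\zeta,q^k)$-linked set $X\subset\Q(\zeta)^3$ satisfies
\begin{equation}\label{eq:goal}
k^2\le CL\log^4(2L),\qquad\text{where } L=\log|X|\ge1 .
\end{equation}
We will expand the coordinates in digits. The partners force one bit of entropy into the first coordinate. We show that, up to logarithmic factors, this forces $k$ bits into the first two coordinates, and then $k^2$ bits into all three.

\medskip\noindent\emph{Step 1: digits and cells.}
The prime $q$ is totally ramified in $\Q(\zeta)$, with uniformizer $u=1-\zeta$ and residue field $\F_q$. Every element has a unique $u$-adic expansion $\sum_h d_hu^h$ with digits $d_h\in\{0,\dots,q-1\}$. If $q^l$ exactly divides $j-j'$ and $l<n$, then $\zeta^j-\zeta^{j'}$ has valuation $q^l$.

Let $(x,y,z)$ be a uniform random point of $X$, and put
\[
y_j=y-\zeta^jx,\qquad z_j=z-2\zeta^jy+\zeta^{2j}x .
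\]
The fibers of $(y_j,z_j)$ are the lines with direction $(1,\zeta^j,\zeta^{2j})$. Let $J$ be uniform on $\{0,\dots,q^k-1\}$ and independent of the point. \emph{All entropies and mutual informations below are conditional on $J$.}

For $0\le l\le k$ and $h\in\Z$, let the \emph{cell} $\mathcal C_{l,h}$ record the digits of $x$, $y_J$ and $z_J$ at positions below $h$, $h+q^l$ and $h+2q^l$, respectively. Let $\hat x,\hat y,\hat z$ be the digits at exactly these three positions; we suppress their indices $(l,h)$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_hH(\hat x,\hat y,\hat z\mid\mathcal C_{l,h})=L .
\end{equation}
All sums over $h$ have finitely many nonzero terms. Define
\[
A_l=\sum_hH(\hat x\mid\mathcal C_{l,h}),\qquad
B_l=\sum_hH(\hat x,\hat y\mid\mathcal C_{l,h})=L-\sum_hH(\hat z\mid\mathcal C_{l,h},\hat x,\hat y).
\]
Conditioning each term of $A_l$ on all of $(y_J,z_J)$ gives $A_l\ge H(x\mid y_J,z_J)$. Since $X$ is linked, it follows that
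\begin{equation}\label{eq:AB}
1\le A_l\le B_l\le L .
\end{equation}

For $l<k$, we also have
\begin{equation}\label{eq:tele}
\sum_hI(\hat x;\hat y\mid\mathcal C_{l,h})\le A_l-A_{l+1},\qquad
\sum_hI(\hat x,\hat y;\hat z\mid\mathcal C_{l,h})\le B_l-B_{l+1}.
\end{equation}
The first inequality holds because $\mathcal C_{l+1,h}$ determines $\mathcal C_{l,h}$ and the digit $\hat y$ of level $l$. By \eqref{eq:chain}, the second is equivalent to
\[
\sum_hH(\hat z\mid\mathcal C_{l,h})\le\sum_hH(\hat z\mid\mathcal C_{l+1,h},\hat x,\hat y),
\]
where the digits on the right belong to level $l+1$. Compare the terms for the digit of $z_J$ at a given position $g$. Both are conditioned on the lower digits of $z_J$. On the left we also know the digits of $x$ and $y_J$ below $g-2q^l$ and $g-q^l$. On the right we know them only up to $g-2q^{l+1}$ and $g-q^{l+1}$. This proves the inequality term by term.

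\medskip\noindent\emph{Step 2: the inequality within a cell.}
Fix $l<k$ and $j_0$. For $j\equiv j_0\pmod{q^l}$, the difference $\rho=\zeta^j-\zeta^{j_0}$ has valuation at least $q^l$, and
\[
y_j=y_{j_0}-\rho x,\qquad z_j=z_{j_0}-2\rho y_{j_0}+\rho^2x .
\]
Hence all these $j$ give the same partition of $X$ into cells $\mathcal C_{l,h}$.

Let $a\in\F_q$ be the residue of $\rho/u^{q^l}$. It is uniformly distributed as $j$ runs over the congruence class. Let $(\bar x,\bar y,\bar z)$ be the three digits for $j_0$, viewed in $\F_q$. On a fixed cell, the digits for $j$ equal
\[
\bar x,\qquad\bar y-a\bar x,\qquad\bar z-2a\bar y+a^2\bar x,
\]
up to additive constants. As $a$ varies, the values of the second expression determine $\bar x$. Since $q$ is odd, the values of the third determine $(\bar x,\bar y)$. Thus Lemma~\ref{lem:local} applies on each cell, both with $(\xi,\eta)=(\bar x,\bar y)$ and with $(\xi,\eta)=((\bar x,\bar y),\bar z)$.

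Suppose that the digits $\hat x,\hat y,\hat z$ are guessed by arbitrary functions of $(J,\mathcal C_{l,h})$. Let $D_l$ be the expected number of $h$ for which both $\hat x$ and $\hat y$ are guessed wrongly. Let $D_l'$ be the expected number of $h$ for which $\hat z$ and at least one of $\hat x,\hat y$ are guessed wrongly.

Apply Lemma~\ref{lem:local} with $\delta=1/(2L)$. For each $a$, use the guesses of an index $j$ with residue $a$ that has the smallest probability of the double error in question on the cell. Average over cells and congruence classes, and sum over $h$. By \eqref{eq:chain} and \eqref{eq:tele}, with $\Lambda=C\log(2L)$ we obtain
\begin{align}
A_l&\le\Lambda\,(A_l-A_{l+1}+D_l)+\tfrac12,\label{eq:A}\\
B_l&\le\Lambda\,(B_l-B_{l+1}+D_l')+\tfrac12.\label{eq:B}
\end{align}

We will use a simple fact about guessing. Suppose that information about a uniform point of $X$ is revealed in stages, and that a digit is guessed to be its most likely value just before it is revealed. Each wrong guess at least halves the set of remaining candidates, so at most $L$ guesses are wrong. Also, a value that is not guessed has conditional probability at most $1/2$. Hence the probability of a wrong guess is at most the conditional entropy of the digit.

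\medskip\noindent\emph{Step 3: a lower bound on $B_l$.}
Fix $l<k$. Guess the digit of $x$ at position $h$ to be its most likely value given $J$ and $\mathcal C_{l,h}$. Guess the digit of $y_J$ at position $g$ to be its most likely value given $J$, the digits of $y_J$ below $g$, and the digits of $z_J$ below $g+q^l$. The cells of every level $l'\ge l$ contain this information, so the same guesses may be used in \eqref{eq:A} at all these levels.

The expected number of errors for $x$ is at most $A_l\le B_l$. For $y_J$, reveal the digits of $y_J$ and $z_J$ alternately, with the digit of $y_J$ at $g$ just before the digit of $z_J$ at $g+q^l$. The total entropy is at most $L$. The digits of $z_J$ contribute at least $\sum_hH(\hat z\mid\mathcal C_{l,h},\hat x,\hat y)=L-B_l$, because we have only dropped the conditioning on $x$. So the expected number of errors for $y_J$ is at most $B_l$.

Let $S$ be the set of positions at which an error for $x$ or $y_J$ occurs. Then $|S|\le2L$ and $\mathbb E|S|\le2B_l$. A double error at $(l',h)$ gives the pair $h,\,h+q^{l'}$ in $S$. By Lemma~\ref{lem:pairs},
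\[
\sum_{l\le l'<k}D_{l'}\le4B_l\log(2L).
\]
Summing \eqref{eq:A} over $l\le l'<k$ and using \eqref{eq:AB}, we get
\begin{equation}\label{eq:lower}
\frac{k-l}2\le5\Lambda\log(2L)\,B_l .
\end{equation}

\medskip\noindent\emph{Step 4: an upper bound on $\sum_lB_l$.}
Now guess each digit of $x$, $y_J$ and $z_J$ to be its most likely value given $J$ and the lower digits of the same coordinate. These guesses may be used at every level. The set $S$ of all error positions has at most $3L$ elements. An event counted by $D_l'$ gives a pair in $S$ with difference $q^l$ or $2q^l$. Lemma~\ref{lem:pairs} yields $\sum_lD_l'\le12L\log(3L)$. Summing \eqref{eq:B}, we get
\begin{equation}\label{eq:upper}
\sum_{l<k}B_l\le13\Lambda L\log(3L)+\frac k2 .
\end{equation}

Finally, sum \eqref{eq:lower} over $l<k$ and insert \eqref{eq:upper}. This gives $k^2\le CL\log^4(2L)+Ck\log^2(2L)$, which implies \eqref{eq:goal} with a larger constant.
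\end{proof}

\section{Consequences for Init-Net and iLAMA-Net}\label{sec:nets}

\subsection{Window of the Initialization Network}

Let $\varphi$ denote Euler's function, so that $\zeta=e^{2\pi i/V}$ has degree $\varphi(V)$.

\begin{corollary}\label{cor:init}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large $N$ and all $p\ge2$.
\begin{enumerate}
\item[(a)] Let $V$ be even, and let $\Psi$ have window at most $c(\log N/\log\log N)^2$. Then some view of $\Psi(\sbf_0)$ has relative $L^2$ error at least $1/\sqrt2$ for some nonnegative $N$-disc phantom. In particular, $W(N,V)>c(\log N/\log\log N)^2$.
\item[(b)] Let $w=\lfloor6\log^2(2N)\rfloor+1$. If $\varphi(V)\ge4Nw$, then $W(N,V)\le w$.
\item[(c)] For each odd prime $q$ there is a constant $C_q$ such that $W(N,V)\le2^{C_q\sqrt{\log N}(\log\log N)^2}$ whenever $V$ has the form $q^n$ or $2q^n$ and is at least this bound.
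\end{enumerate}
\end{corollary}

\begin{proof}
For (a), we may assume that the window $w$ is at least $2$. Since $V$ is even, the only roots of unity in $\Q(\zeta)$ are the powers of $\zeta$. So Theorem~\ref{thm:example} applies with $\Sigma$ equal to the set of all skipped sources. For small $c$, we have $w^{C\sqrt w}\le N$. Fix an output view, and rotate $f^\pm$ by a power of $\zeta$ so that they agree on its window. The map $\Psi$ then makes the same prediction $g$ for both phantoms. The true views $g^\pm$ are nonzero and have disjoint supports, so
\[
\max_\pm\frac{\|g-g^\pm\|}{\|g^\pm\|}\ge\frac{\|g^+-g^-\|}{\|g^+\|+\|g^-\|}\ge\frac1{\sqrt2}.
\]

For (b) and (c), the views in the window determine the phantom by Theorems~\ref{thm:window} and~\ref{thm:closed}. In (c), take $k$ of order $\sqrt{\log N}(\log\log N)^2$, and use every second source if $V=2q^n$. Let $\Psi$ output the required view of the phantom so determined.
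\end{proof}

The class of $N$-disc phantoms is invariant under rotations. In (b) and (c), the same rule therefore works at every position and sends each $\sbf_i$ to $\sbf_{i+1}$, so the whole recursion is exact. Since $\varphi(V)=V^{1-o(1)}$, for fixed $\epsilon>0$ and even $V\ge N^{1+\epsilon}$ we obtain
\[
W(N,V)=(\log N)^{2+o(1)} .
\]
For every even $V$, an exact Init-Net with kernels of bounded size needs depth $\Omega((\log N/\log\log N)^2)$, whatever its width.

\subsection{Recovery of Inserted Structures}

The stability tests in \cite{lama}, which follow \cite{antun}, insert a small structure into an image and check whether it reappears in the reconstruction. Take $w=V$ in Theorem~\ref{thm:example}, and let $f$ be any background image. Then $f+f^+$ and $f+f^-$ have the same data $\sbf_0$. LAMA-Net and iLAMA-Net return the same image for both, for all weights and any number of phases. By the inequality in the preceding proof, the $L^2$ error in one of the two cases is at least $1/\sqrt2$ times the norm of the inserted structure. The structures consist of $V^{O(\sqrt V)}$ discs and can be placed in any prescribed open region.

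\section{Conclusion}\label{sec:conclusion}

For exact fan-beam data and an even number of views, a local view predictor must read at least $(\log N)^{2-o(1)}$ consecutive views to handle all $N$-disc phantoms. This is sufficient, up to a factor $O((\log\log N)^2)$, when $V\ge N^{1+\epsilon}$. When $V$ is a power of a fixed odd prime, a full turn of $N^{o(1)}$ views already gives uniqueness.

Several questions remain. For such $V$, the largest number of discs that a full turn determines lies between $2^{(\log V)^{2-o(1)}}$ and $V^{O(\sqrt V)}$. The proof of Theorem~\ref{thm:closed} needs $q$ to be odd. For a full turn with $V$ a power of $2$, as in the experiments of \cite{lama}, our guarantee is only the $V(V-1)/2$ discs given by Lemma~\ref{lem:linked}. Finally, the main bounds are asymptotic, and we have not shown that the exact predictors tolerate noise or detector sampling.

\end{document}
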